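# Matched-Pair Experimental Design with Few Interim Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Active matched-pair designs choose each new pair after seeing the outcomes of all earlier pairs. Clinical outcomes arrive slowly, so a real trial has only a few stages. We study how much this restriction can cost when the goal is to detect a treatment effect. The model has a finite pool of exactly matched pairs, each usable once, Gaussian noise of known variance, and the null hypothesis that nobody is affected.

Take any fully sequential design that enrolls $B$ pairs. We ask a design with few stages to detect the same effects enlarged by a fixed factor $\lambda>1$, with error probabilities larger by a fixed $\varepsilon$. In the worst case over pools and effect classes, one stage needs $\exp(\Theta(\sqrt B))$ pairs, whereas two stages need only $O(B^{2\lambda^2/(\lambda^2-1)})$. The exponent tends to 2 as stages are added. The worst-case cost is $\Theta(B^2)$ for every number of stages from $C\log B$ to $B^{0.99}$, where $C$ depends on $\lambda$. With $\lambda=1$, no fixed number of stages has polynomial worst-case cost. The upper bounds assume nothing about the shape of the treatment effect.

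## 1 Introduction

A matched-pair experimental design (MPED) treats one member of each pair of similar participants and compares the two outcomes. When few people respond to the treatment, most randomly enrolled pairs carry no signal. Li, Dasarathy and Berisha (2025) therefore proposed *MPED-RobustCAL*, which learns where the responders are while it tests for an effect. They proved validity, bounded the labels needed to enclose the responders, and showed gains in power by simulation.

Their practical algorithm refits its classifiers after every pair. If an outcome takes months to observe, it cannot be run as written. This raises two questions. How much can outcome-dependent enrollment help detection? How much of that help survives with one interim analysis, or a few?

**Related Work.** Adaptive enrichment trials revise their enrollment rules at a small number of interim analyses (Simon and Simon, 2013; Shao et al., 2026). That literature analyzes particular designs. Active hypothesis testing (Naghshvar and Javidi, 2013) and adaptive sensing (Haupt et al., 2011; Castro, 2014) give optimality results, but they allow a measurement to be repeated at will. A participant can be enrolled only once.

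The closest general results are in property testing. With finitely many possible answers, an adaptive algorithm can be simulated in one stage at exponential cost. For dense graph properties, symmetry reduces the cost to quadratic (Goldreich and Trevisan, 2003). In general, however, removing a single round can raise the cost from nearly constant to linear in the input length (Canonne and Gur, 2017). We know of no earlier polynomial simulation in a bounded number of stages for arbitrary signal classes in a finite pool.

We borrow three tools. Querying the points that an algorithm is likely to query is the heavy-query method of cryptography (Barak and Mahmoody-Ghidary, 2009). Our analysis of it uses hypercontractivity (Nelson, 1973) and the revealment inequality of Schramm and Steif (2010). One lower bound also uses the hidden-path model of Arias-Castro et al. (2008).

**In this paper**, we run the sequential design on a computer, using real outcomes where they are available and pure noise elsewhere. Either this imitation is faithful, or it misses enough signal that the missed signal can itself be detected.

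Our contributions, all for the model of Section 2, are the following.

- We give a procedure, *MPED-Replay*, that converts any sequential design into a two-stage design of polynomial size, given a margin $\lambda>1$ in effect size and a slack $\varepsilon$ in the errors.
- With the same margin and slack, we show that $O(\log B)$ stages reduce the cost to $O(B^2)$. In the worst case even $B^{0.99}$ stages cannot improve this order.
- We show that the worst-case cost of having no interim analysis is $\exp(\Theta(\sqrt B))$, and that the two-stage exponent must grow like $1/(\lambda-1)$ as $\lambda\downarrow1$.

## 2 Preliminaries

### 2.1 Data model

As in Li et al. (2025), a participant with covariates $\mathbf X$ and assignment $A\in\{0,1\}$ has outcome $A\Delta(\mathbf X)+f(\mathbf X)+E$, with independent noise $E\sim\mathcal N(0,\sigma^2)$. We take $\sigma$ to be known.

The pool $\mathcal V$ is a finite set of disjoint pairs whose two members have equal covariates. The covariates are visible and treated as fixed. Enrolling pair $x$ reveals its standardized treatment-minus-control difference
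$$Y_x=\theta_x+Z_x,\qquad \theta_x=\frac{\Delta(\mathbf X_x)}{\sqrt2\,\sigma},\qquad Z_x\ \text{i.i.d. }\mathcal N(0,1).$$

Using only differences loses nothing when $f$ is unrestricted. A design that works for all $f$ works for $f=-\Delta/2$. In that case the within-pair sums are independent noise, which a computer can generate.

### 2.2 Sequential and staged designs

A *sequential design* $\mathcal A$ with budget $B$ enrolls at most $B$ distinct pairs. Each choice may depend on earlier outcomes and on internal randomness. Its *cohort* $J$ is the set of enrolled pairs. Its *transcript* records the internal randomness, the choices and the outcomes, and has law $P_\theta$.

An *$r$-stage design* enrolls at most $r$ batches and sees the outcomes of a batch only after choosing the whole batch. It thus has $r-1$ interim analyses.

### 2.3 Testing for a treatment effect

We test $H_0:\theta=0$ against $H_1:\theta\in\Theta$, where $\Theta\subseteq\mathbb R^{\mathcal V}$ is arbitrary. A design has *errors $(\alpha,\beta)$ against $\Theta$* if it rejects with probability at most $\alpha$ at $\theta=0$, and with probability at least $1-\beta$ at every $\theta\in\Theta$.

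## 3 Problem Setup

Fix $\alpha,\beta,\varepsilon>0$ with $\alpha+\beta+2\varepsilon<1$, and a margin $\lambda\ge1$.

**Definition 3.1.** Let $N_r(B,\lambda)$ be the least $N$ with the following property. For every pool and every $\Theta$, if some sequential design with budget $B$ has errors $(\alpha,\beta)$ against $\Theta$, then some $r$-stage design on the same pool with budget $N$ has errors $(\alpha+\varepsilon,\beta+\varepsilon)$ against $\lambda\Theta$.

For example, $\lambda=1.1$ allows the minimum detectable effect to grow by ten percent. We write $\rho=1/\lambda$ throughout.

## 4 Matched-Pair Experimental Design with Few Stages

### 4.1 Replaying a sequential design

Suppose the pairs in $H\subseteq\mathcal V$ have been enrolled. A *replay based on $H$* is a computer run of $\mathcal A$ in which pair $x$ is given the outcome
$$\rho Y_x+\sqrt{1-\rho^2}\,\xi_x\quad\text{if }x\in H,\qquad\qquad \xi_x\quad\text{if }x\notin H.$$
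Each replay uses fresh i.i.d. standard normal variables $\xi_x$ and fresh internal randomness. It enrolls no real participants. If the true effect is $\lambda\theta$, the first expression has law $\mathcal N(\theta_x,1)$.

### 4.2 The staged design

Set
$$t=\varepsilon^3/256,\qquad s=\varepsilon t^2,\qquad \delta=\varepsilon s/16,\qquad m=\lceil B/\delta\rceil,\qquad \psi(y)=2^{-1/2}-e^{-y^2/2}.$$

> **Algorithm 1: MPED-Replay$(\mathcal A,r,R)$, for $r\ge2$.**
>
> 1. Put $H_0=\emptyset$. Let $g_{j,x}$ denote the probability, given the outcomes on $H_j$, that a replay based on $H_j$ enrolls $x$.
> 2. For $j=1,\dots,r-1$, put $H_j=H_{j-1}\cup\{x:g_{j-1,x}\ge1/R\}$. If $|H_j|>4BR/\varepsilon$, raise an *alarm* and stop. Otherwise enroll $H_j\setminus H_{j-1}$.
> 3. Put $H=H_{r-1}$ and run $m$ replays based on $H$. Let $\hat g_x$ be the fraction of them that enroll $x$. In the last stage, enroll every $x\notin H$ with $\hat g_x>0$.
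> 4. Compute $S=\sum_{x\notin H}\hat g_x^2$ and $T=\sum_{x\notin H}\hat g_x\psi(Y_x)$. If $S>s$ or $T>t$, raise an alarm. Otherwise output the transcript of the first replay.
>
> Reject $H_0$ if there is an alarm or the output transcript rejects.

The budget is at most $4BR/\varepsilon+mB$. The design depends on $\Theta$ only through $\mathcal A$.

**How does MPED-Replay work?** A replay is unfaithful only if it visits pairs outside $H$ that carry signal. If it usually does, $T$ has a positive mean. The variance of $T$ is controlled by $S$, the overlap between replays outside $H$. A large overlap is itself evidence of an effect, provided that it is rare under $H_0$. Everything therefore reduces to one condition on the null distribution:
$$\mathbb E_0\sum_{x\notin H_{r-1}}g_{r-1,x}^2\le3\delta.\tag{1}$$

**Proposition 4.1.** *Assume (1).*

1. *Under $H_0$, an alarm has probability at most $\varepsilon$.*
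2. *Let $\theta\in\mathbb R^{\mathcal V}$ and let $E$ be an event of transcripts. When the true effect is $\lambda\theta$, the probability of no alarm and an output in $E$ is at most $P_\theta(E)+\varepsilon$.*
3. *If $\mathcal A$ has errors $(\alpha,\beta)$ against $\Theta$, then MPED-Replay has errors $(\alpha+\varepsilon,\beta+\varepsilon)$ against $\lambda\Theta$.*

Part 2 also transfers other guarantees of $\mathcal A$, such as enclosure of the responders, to the runs without an alarm. A run with an alarm rejects $H_0$ but returns no responder region.

### 4.3 Label complexity of MPED-Replay

**Theorem 4.2.** *Let $\lambda>1$, and let $\mathcal A$ be any sequential design with budget $B$ on any pool. Condition (1) holds in each of the following cases.*

1. *$r=2$ and $R=(B/\delta)^{(1+\rho^2)/(1-\rho^2)}$.*
2. *$r\ge3$ and $R=\big[(B/\delta)^{1+2\kappa\log(1/\eta)}(1-\rho)^{-3}\big]^{1/(1-3\eta)}$, where $\kappa=\frac1{(r-2)\log\lambda}$ and $\eta=\min\{\kappa,1/6\}$.*
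3. *$r\ge2+\log(B/\delta)/\log\lambda$ and $R=B/(\delta(1-\rho)^3)$.*

The main result combines these bounds with lower bounds. Implied constants depend only on the parameters declared fixed.

**Theorem 4.3.** *Fix $\alpha,\beta,\varepsilon$ as in Section 3, and fix $\lambda>1$. As $B\to\infty$:*

**(a)** *$\log N_1(B,\lambda)=\Theta(\sqrt B)$.*

**(b)** *$N_2(B,\lambda)=O\big(B^{2\lambda^2/(\lambda^2-1)}\big)$. For fixed $r\ge3$, with $\kappa$ as above,*
$$N_r(B,\lambda)=O\big(B^{\,2+8\kappa\log\max\{6,\,1/\kappa\}}\big).$$

**(c)** *For fixed $\zeta\in(0,1)$, uniformly over $2+\log(B/\delta)/\log\lambda\le r\le B^{1-\zeta}$,*
$$N_r(B,\lambda)=\Theta(B^2).$$

**(d)** *For fixed positive integers $r,k$ with $rk(1-\lambda^{-2})\le1$, we have $N_r(B,\lambda)=\Omega(B^{k/3})$.*

*Parts (a) and (d) also hold for $\lambda=1$.*

**Remark 4.4.** By (b) and (d), the best two-stage exponent has order $1/(\lambda-1)$ as $\lambda\downarrow1$. All the lower bounds use nonnegative effects, as Li et al. assume. The examples for (a) and (c) have a single effect size and pools exponentially large in $B$. A particular class may cost far less than the worst case.

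Without a margin, one interim analysis still gives a strict improvement.

**Corollary 4.5.** *For every fixed $r$, $N_r(B,1)$ grows faster than any polynomial. On the other hand, $\log N_2(B,1)=O(B^{1/4}\log B)$. Moreover, $N_r(B,1)=O(B^{11/4})$ when $r\ge CB^{1/4}\log B$, for a constant $C$ depending on $\varepsilon$.*

## 5 Instantiation of MPED-Replay

Algorithm 1 uses exact enrollment probabilities. With two stages, it is enough to be able to run $\mathcal A$.

> **Algorithm 2: Two-stage MPED-Replay by simulation.**
>
> 1. Run $\mathcal A$ on pure noise $R=\lceil(B/\delta)^{(1+\rho^2)/(1-\rho^2)}\rceil$ times. Enroll the union $H$ of the cohorts.
> 2. Carry out steps 3 and 4 of Algorithm 1 with this $H$, and decide as there.

**Theorem 5.1.** *For $\lambda>1$, Algorithm 2 satisfies all three conclusions of Proposition 4.1. It runs $\mathcal A$ exactly $R+m$ times and enrolls at most $(R+m)B$ pairs.*

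**Remark 5.2.** A larger pool can supply the margin. If every pair is available in $K$ copies with identical covariates, averaging their outcomes gives $\lambda=\sqrt K$ at $K$ times the cost. Two stages then detect the original class $\Theta$ with $O(B^4)$ pairs when $K=2$, and with $O(B^2\log B)$ pairs when $K=\lceil\log B\rceil$.

## 6 Conclusion

In the Gaussian matched-pair model with a fixed margin and error slack, the first interim analysis changes the worst-case cost of detection from $\exp(\Theta(\sqrt B))$ to a polynomial. Logarithmically many analyses bring it to $\Theta(B^2)$, where it stays up to $B^{1-\zeta}$ analyses.

Our constants are large, so these results describe what is possible and are not a protocol for small trials. The exact two-stage exponent remains open, as does the growth of $N_2(B,1)$.

## References

- Arias-Castro, E., Candès, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
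- Barak, B. and Mahmoody-Ghidary, M. (2009). Merkle puzzles are optimal. *CRYPTO*.
- Canonne, C. and Gur, T. (2017). An adaptivity hierarchy theorem for property testing. arXiv:1702.05678.
- Castro, R. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.
- Goldreich, O. and Trevisan, L. (2003). Three theorems regarding testing graph properties. *Random Structures Algorithms* 23.
- Haupt, J., Castro, R. and Nowak, R. (2011). Distilled sensing. *IEEE Trans. Inform. Theory* 57.
- Li, W., Dasarathy, G. and Berisha, V. (2025). Matched-pair experimental design with active learning. arXiv:2509.10742.
- Naghshvar, M. and Javidi, T. (2013). Active sequential hypothesis testing. *Ann. Statist.* 41.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Schramm, O. and Steif, J. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171.
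- Shao, J., Gong, A., Shen, J. and Wei, W. (2026). A unified adaptive enrichment design for power enhancement. arXiv:2608.26558.
- Simon, N. and Simon, R. (2013). Adaptive enrichment designs for clinical trials. *Biostatistics* 14.

## Appendix A: Proof of Proposition 4.1

The function $\psi$ takes values in an interval of length one, and $|\psi|\le1$. A Gaussian integral gives
$$\mathbb E\psi(\mu+Z)=\frac{1-e^{-\mu^2/4}}{\sqrt2}\ge\frac{\min\{\mu^2,1\}}8,\qquad \operatorname{Var}\psi(\mu+Z)\le\frac14.\tag{2}$$
Put $u=\varepsilon^2/4$. For a run with cohort $J$, define its *missed signal*
$$U=\sum_{x\in J\setminus H}\min\{\theta_x^2,1\}.$$

**Lemma A.1.** *Fix $H$ and the inputs to $\mathcal A$ on $H$. Let $Q_0$ and $Q_\theta$ be the transcript laws when the other inputs are independent $\mathcal N(0,1)$ and $\mathcal N(\theta_x,1)$, respectively. Then $Q_0(E,\,U\le u)\le Q_\theta(E)+\varepsilon/4$ for every event $E$.*

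*Proof.* Halt the run just before it enrolls a pair that would take $U$ above $u$. Since $u<1$, the pairs it enrolls outside $H$ satisfy $\sum\theta_x^2\le u$. By the chain rule, the two laws of the halted run have Kullback–Leibler divergence at most $u/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt u/2=\varepsilon/4$. Apply this to the event that the run finishes without halting and lies in $E$. ∎

For the analysis, let Algorithm 1 continue after an alarm in step 2. Let $\mathcal F_j$ be the information available after stage $j$. The set $H_j$ is $\mathcal F_{j-1}$-measurable. Given $\mathcal F_j$, the outcomes outside $H_j$ keep their original independent laws. Also $\sum_xg_{j,x}\le B$ always.

**Part 1.** Under $H_0$, a newly observed outcome with its added noise is standard normal, like the input it replaces. Hence $(g_{j,x})_j$ is a nonnegative martingale. The maximal inequality gives $\Pr(x\in H)\le Rg_{0,x}$, so $\mathbb E|H|\le RB$. An alarm in step 2 therefore has probability at most $\varepsilon/4$.

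By (1), $\mathbb ES\le3\delta+B/m\le4\delta$, so $\Pr(S>s)\le\varepsilon/4$. Given $\mathcal F_{r-1}$ and the replays, $T$ has mean zero and variance at most $S/4$. Thus $\Pr(S\le s,\,T>t)\le s/(4t^2)=\varepsilon/4$.

**Part 2.** Let the true effect be $\lambda\theta$. Let $U_1,\dots,U_m$ be the missed signals of the replays, and let $\bar U$ be their average. We bound three events, which together cover the event in the statement.

First, imagine giving the first replay the input $\rho Y_x+\sqrt{1-\rho^2}\,\xi_x$ at every $x\in\mathcal V$. Its transcript would have law exactly $P_\theta$. Condition on $\mathcal F_{r-1}$ and on its inputs on $H$, apply Lemma A.1, and average. This gives
$$\Pr(\text{first replay}\in E,\ U_1\le u)\le P_\theta(E)+\varepsilon/4.$$

Second, the $U_i$ are exchangeable, so
$$\Pr(U_1>u,\ \bar U\le\varepsilon u/4)=\mathbb E\Big[\frac{\#\{i:U_i>u\}}m\,\mathbf 1\{\bar U\le\varepsilon u/4\}\Big]\le\varepsilon/4.$$

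Third, suppose $\bar U>\varepsilon u/4=16t$ and $S\le s$. Given $\mathcal F_{r-1}$ and the replays, (2) shows that $T$ has mean at least $\bar U/8>2t$ and variance at most $s/4$. Hence $T\le t$ with conditional probability at most $\varepsilon/4$.

**Part 3.** Under $H_0$, the actual and imagined first replays have the same law, namely $P_0$. With part 1, this bounds the Type I error by $\alpha+\varepsilon$. For the Type II error, apply part 2 to the event that $\mathcal A$ accepts. ∎

## Appendix B: Proof of Theorem 4.2

All expectations here are under $H_0$. Let $T_\eta\phi(y)=\mathbb E\phi(\eta y+\sqrt{1-\eta^2}\,\xi)$ be the Gaussian noise operator. It multiplies the Hermite component of degree $d$ by $\eta^d$.

Nelson's inequality states that $\|T_\eta\phi\|_q\le\|\phi\|_p$ under the standard Gaussian measure, whenever $1<p\le q<\infty$ and $\eta^2\le(p-1)/(q-1)$. If $0\le\phi\le1$, it follows that
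$$\mathbb E(T_\eta\phi)^q\le(\mathbb E\phi)^{q/p}.\tag{3}$$

### B.1 Two stages

Write $w_x=g_{0,x}$. Let $\phi_x(z)$ be the probability that $\mathcal A$ enrolls $x$ when its inputs are $z$ on $H_1$ and pure noise elsewhere. Then $g_{1,x}=T_\rho\phi_x(Y_{H_1})$ and $\mathbb E\phi_x=w_x$. Taking $q=2$ and $p=1+\rho^2$ in (3) gives
$$\mathbb Eg_{1,x}^2\le w_x\cdot w_x^{(1-\rho^2)/(1+\rho^2)}.\tag{4}$$
Outside $H_1$ we have $w_x<1/R$. The sum in (1) is therefore at most $BR^{-(1-\rho^2)/(1+\rho^2)}=\delta$.

### B.2 A revealment inequality

We need the Gaussian form of the Schramm–Steif inequality. Their proof carries over as follows.

**Lemma B.1.** *A randomized algorithm adaptively reads coordinates of a standard Gaussian vector $z$, reading each with probability at most $\pi$. It outputs a bounded real number $V$. For $d\ge1$, the degree-$d$ Hermite component $G$ of $\mathbb E[V\mid z]$ satisfies $\|G\|_2^2\le d\pi\,\mathbb EV^2$.*

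*Proof.* Write $G=\sum_{|\nu|=d}c_\nu h_\nu$ in the orthonormal Hermite basis. Let $\tau$ be the transcript and $J$ the set of coordinates read. Given $\tau$, $G$ is a polynomial in the unread coordinates, which are still independent standard normals. If $|\nu|=d$ and the support of $\nu$ avoids $J$, its coefficient at $h_\nu$ is still $c_\nu$. Hence
$$\mathbb E[G^2\mid\tau]\ge\mathbb E[G\mid\tau]^2+\sum_{\nu:\ \operatorname{supp}\nu\cap J=\emptyset}c_\nu^2.$$
Each support meets $J$ with probability at most $d\pi$. Averaging gives $\mathbb E\big(\mathbb E[G\mid\tau]^2\big)\le d\pi\|G\|_2^2$. Finally, $\|G\|_2^2=\mathbb E\big[V\,\mathbb E[G\mid\tau]\big]$, and Cauchy–Schwarz finishes the proof. ∎

### B.3 More stages

We show that each stage contracts the dependence of a replay on the outcomes not yet observed.

Given $\mathcal F_j$, let $f_j(z)\in[0,1]^{\mathcal V}$ be the vector of enrollment probabilities of a replay based on $H_j$ whose inputs outside $H_j$ equal $z$. Its mean over $z$ is $(g_{j,x})_x$. Let $W_j(d)$ be the squared norm of its degree-$d$ Hermite component, summed over the entries of the vector. Define
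$$\Gamma_j=\sum_{d\ge1}\rho^dW_j(d).$$
Since $|f_0|^2\le B$, we have $\Gamma_0\le B$.

**Lemma B.2.** *Let $R\ge B$. Let $\ell\ge1$ be an integer and $0<\eta<1$, or let $\ell=1$ and $\eta=0$, with $0^0=1$. Then*
$$\mathbb E[\Gamma_j\mid\mathcal F_{j-1}]\le\rho^\ell\,\Gamma_{j-1}+\frac{\eta^{-2(\ell-1)}BR^{3\eta-1}}{(1-\rho)^2},\tag{5}$$
$$\mathbb E\Big[\sum_{x\notin H_j}g_{j,x}^2\ \Big|\ \mathcal F_{j-1}\Big]\le\frac BR+\Gamma_{j-1}.\tag{6}$$

*Proof.* Condition on $\mathcal F_{j-1}$. The variables of $f_{j-1}$ split into the new batch $L=H_j\setminus H_{j-1}$ and the remainder $O=\mathcal V\setminus H_j$. Let $W(a,d)$ be the squared norm of its component of degree $a$ in $L$ and degree $d$ in $O$.

Let $F^\eta(y,z)$ result from applying $T_\eta$ to $f_{j-1}$ in the variables $L$ only. By Parseval's identity, the squared norm of the degree-$d$ component of $F^\eta(Y_L,\cdot)$ has expectation $\sum_a\eta^{2a}W(a,d)$. Since $f_j=F^\rho(Y_L,\cdot)$,
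$$\mathbb E\Gamma_j=\sum_{d\ge1}\sum_{a\ge0}\rho^{2a+d}W(a,d).\tag{7}$$
The terms with $a\ge\ell$ sum to at most $\rho^\ell\Gamma_{j-1}$.

For the other terms, fix $y$. Then $F^\eta(y,z)$ is the conditional mean of the cohort indicator $\mathbf 1_J$ of a randomized run that reads $z\in\mathbb R^O$. That run reads $x\in O$ with probability $\pi_x(y)=T_\eta\phi_x(y)$, where $\phi_x$ is $f_{j-1,x}$ averaged over the variables $O$. We have $0\le\phi_x\le1$ and $\mathbb E\phi_x=g_{j-1,x}<1/R$.

For $\eta>0$, use (3) with $p=1+\eta$ and $q=1+1/\eta$:
$$\mathbb E\max_{x\in O}\pi_x(Y_L)\le\Big(\sum_{x\in O}g_{j-1,x}^{q/p}\Big)^{1/q}\le\big(BR^{1-q/p}\big)^{1/q}\le R^{2/q-1/p}\le R^{3\eta-1}.$$
For $\eta=0$ the final bound is immediate. Apply Lemma B.1 to each entry of $\mathbf 1_J$, use $|J|\le B$, and average over $Y_L$. This yields
$$\sum_a\eta^{2a}W(a,d)\le dBR^{3\eta-1}.$$
For $a<\ell$ we have $\rho^{2a}\le1\le\eta^{-2(\ell-1)}\eta^{2a}$. Since $\sum_dd\rho^d\le(1-\rho)^{-2}$, substitution in (7) proves (5).

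For (6), the squared means of the $g_{j,x}$ with $x\in O$ sum to $\sum_{x\in O}g_{j-1,x}^2\le B/R$. Their variances sum to at most $\sum_{a\ge1}\rho^{2a}W(a,0)\le\Gamma_{j-1}$. ∎

Iterate (5) up to $j=r-2$, and then use (6) with $j=r-1$. The left side of (1) is at most
$$\frac BR+B\rho^{\ell(r-2)}+\frac{\eta^{-2(\ell-1)}BR^{3\eta-1}}{(1-\rho)^3}.$$
In case 2, take $\ell=\lceil\kappa\log(B/\delta)\rceil$, so that $\eta^{-2(\ell-1)}\le(B/\delta)^{2\kappa\log(1/\eta)}$. In case 3, take $\ell=1$ and $\eta=0$. In both cases $R\ge B$, and each of the three terms is at most $\delta$. ∎

## Appendix C: Proof of Theorem 4.3

### C.1 Upper bounds

The upper bounds in (b) and (c) follow from Proposition 4.1 and Theorem 4.2, since the budget is $O(BR)$. For fixed $r\ge3$, use $\eta\le1/6$ and $\eta\le\kappa$ to bound the exponent:
$$1+\frac{1+2\kappa\log(1/\eta)}{1-3\eta}\le2+6\eta+4\kappa\log(1/\eta)\le2+8\kappa\log(1/\eta).$$

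For (a) it suffices to treat $\lambda=1$, because rescaling and adding noise removes any margin. Put
$$b=\sqrt{8B/\varepsilon},\qquad t'=te^{-b},\qquad R=\frac{4B}{\varepsilon t'^2}.$$
Let $w_x=P_0(x\in J)$ and $H=\{x:w_x\ge1/R\}$. Form a set $I$ by including each $x\notin H$ independently with probability $Rw_x$. If $|H\cup I|>4BR/\varepsilon$, reject without enrolling anyone. Otherwise enroll $H\cup I$, and run one replay based on $H$ with $\rho=1$. Call its outcomes $Y'_x$. Reject if the replay rejects, or if
$$T':=R^{-1}\sum_{x\in I}\psi(Y_x)>t',\qquad\text{or if}\qquad X:=\sum_{x\in J}(Y_x'^2-1)>b.$$
This is a one-stage design with budget $\exp(O(\sqrt B))$.

*Type I error.* We have $\mathbb E|H\cup I|\le BR$, and $\operatorname{Var}T'\le B/R$ under every $\theta$. Under $H_0$, $T'$ is centered and $X$ is a stopped martingale with variance at most $2B$. Each of the three added reasons for rejection thus has null probability at most $\varepsilon/4$.

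*Type II error.* Fix $\theta\in\Theta$, and let $\bar u=\sum_{x\notin H}w_x\min\{\theta_x^2,1\}$ be the mean of $U$ under $P_0$. If $\bar u\ge16t'$, then (2) gives $\mathbb ET'\ge2t'$. So $T'>t'$ with probability at least $1-\varepsilon/4$.

Suppose instead that $\bar u<16t'$. The replay has law $P_{\theta'}$, where $\theta'=\theta\mathbf 1_H$. Its likelihood ratio $\Lambda$ with respect to $P_0$ satisfies
$$2\log\Lambda=X-\sum_{x\in J}\big((Y'_x-\theta'_x)^2-1\big).$$
Under $P_{\theta'}$, the last sum is below $-b$ with probability at most $\varepsilon/4$. Hence $P_{\theta'}(X\le b,\,\Lambda>e^b)\le\varepsilon/4$. A change of measure gives
$$P_{\theta'}(U>u,\ \Lambda\le e^b)\le e^b\bar u/u\le\varepsilon/4.$$
Finally, Lemma A.1 gives $P_{\theta'}(\text{accept},\,U\le u)\le\beta+\varepsilon/4$. These three events cover acceptance by the design.

### C.2 Tools for the lower bounds

Let $\lambda\ge1$ and $\omega=1-\alpha-\beta-2\varepsilon$. In each example we give a prior on $\theta$, and a sequential design with level at most $\alpha$ and average Type II error at most $\beta\omega/3$.

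Let $\Theta$ consist of the effects in the support of the prior at which that design has Type II error at most $\beta$. By Markov's inequality, $\Theta$ has prior mass at least $1-\omega/3$. Any design with errors $(\alpha+\varepsilon,\beta+\varepsilon)$ against $\lambda\Theta$ must then satisfy
$$\mathrm{TV}\big(\text{null transcript law},\ \text{transcript law under }\lambda\theta\text{ averaged over the prior}\big)\ge2\omega/3.\tag{8}$$

Let $M_p=(1-p)\mathcal N(0,1)+p\,\mathcal N(1,1)$. For $p\le1/2$, and also for $p=1$,
$$\mathrm{KL}(\mathcal N(0,1)\,\|\,M_p)\le4p^2.\tag{9}$$
Indeed, for $p\le1/2$ the corresponding $\chi^2$ divergence is at most $2(e-1)p^2$. For $p=1$ the left side equals $1/2$.

Put $h=\frac18\mathbb E\operatorname{sign}(\rho+Z)\in(0,1/8)$. Given $p\le1/2$, bits $a_1,\dots,a_n$ and signs $d_1,\dots,d_n$, say that the *gate is open* if
$$\sum_id_i(a_i-p)\ge2hnp.$$

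**Lemma C.1.**

1. *Let the $a_i$ be i.i.d. Bernoulli$(p)$, and let $d_i=\operatorname{sign}(\rho a_i+Z_i)$. The gate is closed with probability at most $1/(4h^2np)$.*
2. *Let $d$ be fixed, and let the $a_i$ be independent Bernoulli$(q_i)$. If $D:=\sum_i(e^{hd_i}-1)(q_i-p)\le h^2np/2$, the gate is open with probability at most $e^{-h^2np/2}$.*

*Proof.* In part 1, the summands are independent, with mean $8hp(1-p)\ge4hp$ and variance at most $p$. Apply Chebyshev's inequality. In part 2,
$$\log\mathbb Ee^{h\sum_id_i(a_i-p)}\le\sum_i\big[q_i(e^{hd_i}-1)-hd_ip\big]\le h^2np+D,$$
and Markov's inequality applies. ∎

### C.3 The lower bound in (a)

Let $n=\lfloor B/2\rfloor$ and $p=\omega/(6\sqrt n)$. The pool contains $n$ initial pairs with effects $\rho a_i$, where the $a_i$ are i.i.d. Bernoulli$(p)$. For each $d\in\{\pm1\}^n$ it also contains a group of $n$ pairs. Their effect is $\rho$ if the gate for $(a,d)$ is open, and zero otherwise.

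The sequential design enrolls the initial pairs, and then the group indexed by the signs of their outcomes. It rejects if that group's mean exceeds $\rho/2$. By Lemma C.1(1), its level and average Type II error tend to zero.

Now take a one-stage design with budget $N$, facing the effect $\lambda\theta$. The initial outcomes are i.i.d. $M_p$. By (9), their joint law is within $\sqrt{2np^2}<\omega/3$ of the null in total variation. The design touches at most $N$ groups, chosen independently of $a$. By Lemma C.1(2), one of them carries signal with probability at most $Ne^{-h^2np/2}$. Thus (8) forces
$$N\ge(\omega/3)\,e^{h^2np/2}=\exp(\Omega(\sqrt B)).$$

### C.4 The lower bound in (c)

**The example.** Let $A$ be a large constant and $K=\lceil\log B\rceil$. Put $n_j=\lfloor B/(2j^2)\rfloor$ for $j\le K+1$. Put $p_j=Aj^2/n_j$ for $j\le K$, and $p_{K+1}=1$. For large $B$ and $j\le K$, we have $p_j\le4Aj^4/B\le1/2$.

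The pairs are the nodes of a complete binary tree with $\sum_jn_j\le B$ levels. The two edges below each internal node are labelled $+1$ and $-1$. The first $n_1$ levels form band 1, the next $n_2$ form band 2, and so on. Each node $x$ in band $j$ has an independent bit $a_x\sim$ Bernoulli$(p_j)$.

All nodes in band 1 are *open*. A node in band $j+1$ is open if the gate with parameter $p_j$ is open for its $n_j$ ancestors in band $j$. Here the sign of an ancestor is the label of the edge leaving it toward the node. Set $\theta_x=\rho a_x\mathbf 1\{x\text{ open}\}$.

The sequential design starts at the root and follows the sign of each outcome. It rejects if its mean outcome in band $K+1$ exceeds $\rho/2$. Its level tends to zero. By Lemma C.1(1), its average Type II error is at most $\sum_j1/(4h^2Aj^2)+o(1)$. Fix $A$ so that this is below $\beta\omega/3$.

**Staged designs rarely find open nodes.** Fix a design with $r\le B^{1-\zeta}$ stages and budget $N\le B^2$. Let $P^{(j)}$ be its averaged transcript law when the effect $\lambda\theta$ is kept only in bands $1,\dots,j$. We claim that for $1\le j\le K$ and large $B$,
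$$\mathbb E^{(j)}\#\{\text{open nodes of band }j+1\text{ enrolled}\}\le N\big(e^{-h^2Aj^2/2}+B^{-3}\big).\tag{10}$$

Condition on the internal randomness and on the bits in the bands before $j$. This determines which nodes of band $j$ are open. Given also the transcript, the bits of band $j$ are independent Bernoulli$(q_x)$. Here $q_x=p_j$ unless $x$ is open and enrolled, in which case
$$\chi_x:=\frac{q_x}{p_j}-1=\frac{e^{Y_x-1/2}}{1-p_j+p_je^{Y_x-1/2}}-1.$$
For a node $v$ of band $j+1$, let $D(v)$ be the quantity $D$ of Lemma C.1(2) for its ancestors in band $j$. By that lemma, (10) follows if, with probability at least $1-B^{-3}$, we have $D(v)\le h^2n_jp_j/2$ for every $v$.

Given the earlier stages, the open band-$j$ nodes of a batch have i.i.d. $M_{p_j}$ outcomes. Their variables $\chi_x$ are therefore independent and centered, with $-1\le\chi_x\le2e^{Y_x}$. Truncate them from above at $G=B^{\zeta/8}$. Gaussian tails show that the probability of any truncation, and the change in each mean, are smaller than every inverse power of $B$.

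For each $v$, list its open band-$j$ ancestors in the current batch, with their signs. A nonempty list is determined by its deepest node and that node's sign. So there are at most $2N$ nonempty lists, and all are fixed before the outcomes of the batch are seen.

For a list of length $k$, consider the truncated sum $\sum(e^{hd_x}-1)\chi_x$. By Hoeffding's inequality, it exceeds its mean by $G\sqrt k\log B$ with probability at most $e^{-(\log B)^2/2}$. Take a union bound over lists and stages. The list lengths $k_1,\dots,k_r$ belonging to any $v$ sum to at most $n_j$. Hence, with probability at least $1-B^{-3}$, every $v$ satisfies
$$D(v)/p_j\le1+G\log B\sum_i\sqrt{k_i}\le1+G\sqrt{rn_j}\,\log B=o(n_j).$$
The last step is uniform in $j$, because $n_j\ge B/(4K^2)$. This proves (10).

**Total variation.** Compare $P^{(j)}$ with $P^{(j+1)}$, conditionally on the bits in bands up to $j$. They differ only in that open nodes of band $j+1$ give independent $M_{p_{j+1}}$ outcomes instead of standard normal ones. The chain rule and (9) bound $\mathrm{KL}(P^{(j)}\|P^{(j+1)})$ by $4p_{j+1}^2$ times the left side of (10). Likewise, $\mathrm{KL}(P^{(0)}\|P^{(1)})\le4p_1^2N$. By Pinsker's inequality,
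$$\mathrm{TV}(P^{(0)},P^{(K+1)})\le\sqrt{2N}\Big[p_1+\sum_{j=1}^Kp_{j+1}\big(e^{-h^2Aj^2/4}+B^{-3/2}\big)\Big]=O\big(\sqrt N/B\big).$$
For the last step, use $p_j\le4Aj^4/B$ for $j\le K$. The term with $j=K$ is $o(1/B)$ because $K\ge\log B$. Now (8) gives $N=\Omega(B^2)$.

### C.5 The lower bound in (d)

Let $Q=\lfloor B^{1/3}\rfloor$, $L=rk$, $\nu_0=\sqrt{2\log Q}$ and $\nu=\nu_0-\sqrt{\nu_0}$. The pairs are the non-root nodes of a $Q$-ary tree of depth $L$, together with one confirmation pair below each leaf.

Choose a uniform root-to-leaf path $v_0,\dots,v_L$. The effect is $\rho\nu$ on $v_1,\dots,v_L$, and $Q$ on the confirmation pair of $v_L$. It is zero elsewhere.

**The sequential design.** An enrolled node *survives* if its outcome exceeds $\rho\nu-z$, where $z$ is a large constant. Enroll the children of the root and of all survivors, including the confirmation pairs of surviving leaves. Reject if a confirmation outcome exceeds $Q/2$. Accept if none does, or if the budget runs out.

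A node without signal survives with probability at most $Q^{-\rho^2+o(1)}$. The expected enrollment is therefore at most
$$Q^{1+L(1-\rho^2)+o(1)}\le Q^{2+o(1)}=o(B).$$
The level tends to zero. The Type II error is at most $L\Pr(Z\le-z)+o(1)$, which is small enough for large $z$.

**The path alone is undetectable.** Suppose one uniformly chosen coordinate among $Q$ standard normals is shifted by $\nu$. The likelihood ratio is $Q^{-1}\sum_ie^{\nu Y_i-\nu^2/2}$. Keep only its terms with $Y_i\le\nu_0$. Under the null, the result has mean $\Pr(Z\le\nu_0-\nu)\to1$ and variance at most $e^{-(\nu_0-\nu)^2/2}\to0$. So the total variation distance from the null tends to zero.

Apply this at each of the $L$ depths, conditionally on the path above. With the confirmation signal removed, the outcomes of the whole pool under $\lambda\theta$ are within $o(1)$ of the null in total variation.

**Few stages miss the confirmation pair.** Call stage $i$ *lucky* if it enrolls a pair at or below $v_{ik}$. If no earlier stage was lucky, batch $i$ is the batch that the design would choose if the signal deeper than $v_{(i-1)k}$ were removed. Given $v_{(i-1)k}$, that batch is independent of $v_{ik}$, which is uniform over $Q^k$ nodes. For a design with budget $N$, stage $i$ is thus the first lucky stage with probability at most $N/Q^k$.

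If no stage is lucky, the true confirmation pair is never enrolled. The distance in (8) is therefore at most $rN/Q^k+o(1)$, which forces $N=\Omega(B^{k/3})$. ∎

## Appendix D: Proof of Corollary 4.5

The first claim is Theorem 4.3(d) with $\lambda=1$. For the others, we show that a small margin can be obtained at the price of part of the error slack.

Let $b=\sqrt{16B/\varepsilon}$. Let $\mathcal A'$ run $\mathcal A$ and also reject when $X=\sum_{x\in J}(Y_x^2-1)>b$. Its level is at most $\alpha+\varepsilon/8$.

Fix $\theta\in\Theta$, put $V=\sum_{x\in J}\theta_x^2$, and let the true effect be $\rho\theta$ with $1/2\le\rho<1$. Then
$$X=\sum_{x\in J}(Z_x^2-1)+2\rho\sum_{x\in J}\theta_xZ_x+\rho^2V.$$
The first term is at least $-b$, except with probability $\varepsilon/8$. The variable $\exp(-\frac\rho2\sum_{x\in J}\theta_xZ_x-\rho^2V/8)$ has mean one. So the second term is at least $-\rho^2V/2-4\log(8/\varepsilon)$, except with probability $\varepsilon/8$. Outside these two events, $X\le b$ implies
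$$V\le v:=16b+32\log(8/\varepsilon).$$

Halt the run before $V$ exceeds $v$, as in Lemma A.1. This gives
$$P_{\rho\theta}(\mathcal A\text{ accepts},\ V\le v)\le\beta+(1-\rho)\sqrt v/2.$$
Choose $1-\rho=\varepsilon/(2\sqrt v)=\Theta(B^{-1/4})$. Then $\mathcal A'$ has errors $(\alpha+\varepsilon/2,\beta+\varepsilon/2)$ against $\rho\Theta$. Apply Proposition 4.1 and cases 1 and 3 of Theorem 4.2 to $\mathcal A'$, with margin $1/\rho$ and slack $\varepsilon/2$. ∎

## Appendix E: Proof of Theorem 5.1

The set $H$ is independent of the real outcomes, and it omits $x$ with probability $(1-w_x)^R$. Conditionally on $H$, inequality (4) still holds. Put $c=(1-\rho^2)/(1+\rho^2)\in(0,1)$. Since $y^ce^{-y}\le1$ for $y\ge0$,
$$\mathbb E_0\sum_{x\notin H}g_{1,x}^2\le\sum_xw_x\cdot w_x^ce^{-Rw_x}\le BR^{-c}\le\delta.$$
Thus (1) holds. Appendix A now applies, with the choice of $H$ included in $\mathcal F_1$. No alarm for the size of $H$ is needed, because $|H|\le RB$ always. ∎
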